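# Storage and Dictionary Products in Greedy Sparse Approximation: A Cubic Trade-Off

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast implementations of Orthogonal Matching Pursuit (OMP) store a factorisation whose size is quadratic in the number $n$ of selected atoms. Gradient pursuits aim at the accuracy of OMP with linear storage and a constant number of dictionary products per atom. We show that this aim cannot be met in the worst case.**

**We consider randomised algorithms that keep $S$ bits between calls to the dictionary. A call returns exact products with a chosen sub-dictionary and the $n^2$ largest correlations with a chosen vector. For $n\log n\le S\le cn^2$ we construct dictionaries with $O(n)$ rows and polynomially many atoms, normalised to within $n^{-10}$, on which OMP reaches zero error in $n$ iterations. With high probability, an algorithm that makes at most $cn^3/S$ calls and outputs $O(n)$ atoms leaves a fraction $1-1/n$ of the signal energy unexplained.**

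**The same number of calls is needed with $O(n)$ atoms and unrestricted products, if the algorithm must report the OMP residuals to inverse polynomial accuracy. Conversely, in exact arithmetic and signal dimension $O(n)$, OMP can be run with $O(n^3/S)$ calls and $O(S)$ stored real numbers, for $n\le S\le n^2$.**

***Index Terms*—Sparse Approximation, Orthogonal Matching Pursuit, Gradient Pursuit, Storage Lower Bounds, Matrix-Vector Complexity.**

## I. Introduction

Given a dictionary $\Phi\in\mathbb R^{M\times N}$ and a signal $x$, sparse approximation asks for a vector $y$ with few non-zero entries that makes $\|x-\Phi y\|$ small. The optimal choice is NP-hard to find [1], and greedy methods such as Matching Pursuit (MP) [2] and Orthogonal Matching Pursuit (OMP) [3] are widely used instead.

When $\Phi$ is available only as an operator, the factorisation kept by OMP can be much larger than all other data. Blumensath and Davies [4] proposed to replace the orthogonal projection by one directional update per iteration. Their gradient and approximate conjugate gradient updates need linear storage and performed almost as well as OMP in experiments. Their exact conjugate update reproduces OMP, but it needs all earlier directions, because the dimension of the problem keeps growing. Further low-storage methods appear in [5], [6]. Under a restricted isometry condition, linear storage is enough for accurate recovery [7].

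This leaves the question of whether some better update could achieve the accuracy of OMP at the cost of MP on every dictionary. We show that none can. The result covers all algorithms, greedy or not, that reach the dictionary through its largest correlations and through products with sub-dictionaries. In the worst case, the number of such calls multiplied by the storage in bits must be at least of order $n^3$. In particular, a constant number of calls per atom requires $\Omega(n^2)$ bits, and $O(n\log n)$ bits require $\Omega(n^2/\log n)$ calls.

To our knowledge, no such bound was known for sparse approximation. Lower bounds for linear systems in the matrix-vector model [8], [9] do not involve storage and cannot exceed the dimension. Storage-dependent bounds are known for non-smooth convex optimisation [10]–[12]. The best one for randomised algorithms in dimension $d$ is $\tilde\Omega(d^2/\sqrt S)$ [12]. Those bounds use an oracle that returns one row of a hidden matrix per query, so they do not apply here, where one call multiplies by all selected atoms.

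Several ideas are taken from this literature. Hiding a chain of vectors goes back to [13]. Forcing a new linear algebra problem at each link follows [10], [11], and nested scales were used in [14]. We also use the conditioning argument for Wishart matrices from [8], the windowing argument of [15] and the block Hankel inversion formula of [16].

### A. Paper Overview

Section II reviews the pursuit algorithms, and section III gives the model and the results. Section IV constructs a matrix for which stored information does little to speed up the solution of new systems. Section V embeds this matrix in a dictionary and proves the lower bounds. Section VI gives the exact implementation of OMP.

### B. Notation

$\Phi_\Gamma$ contains the columns of $\Phi$ indexed by $\Gamma$. Norms are Euclidean or spectral unless marked $F$ for Frobenius. $P_V$ is the orthogonal projection onto $V$, and $\operatorname{vol}(Z)=\det(Z^TZ)^{1/2}$. Gaussian vectors and matrices have independent standard normal entries. $\mathcal W(p,\nu)$ is the law of $XX^T$ for a Gaussian $p\times\nu$ matrix $X$. Two non-zero vectors are *$\delta$-aligned* if the sine of their angle is at most $\delta$. All dimensions are assumed sufficiently large.

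## II. Orthogonal Matching Pursuit and Directional Pursuits

Starting from $r=x$ and $\Gamma=\emptyset$, OMP repeats three steps until $r=0$:

1) Find an index $i$ that maximises $|\langle\phi_i,r\rangle|$.
2) Add $i$ to $\Gamma$.
3) Set $r=x-\Phi_\Gamma\Phi_\Gamma^\dagger x$.

With a Cholesky factorisation of $\Phi_\Gamma^T\Phi_\Gamma$, an iteration takes a constant number of products, and $n$ iterations require $O(M+n^2)$ stored numbers. The directional pursuits of [4] replace step 3 by a line search along a direction supported on $\Gamma$. The gradient and approximate conjugate gradient versions carry only $O(M+n)$ numbers from one iteration to the next.

## III. The Limited Storage Framework

In a *call*, an algorithm names a set $\Gamma$ of at most $n^2$ indices, coefficients $y_\Gamma$ and a vector $v\in\mathbb R^M$. It receives, exactly,

- the products $\Phi_\Gamma y_\Gamma$ and $\Phi_\Gamma^Tv$, and
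- the indices and values of the $n^2$ entries of $\Phi^Tv$ outside $\Gamma$ that are largest in magnitude, with ties broken by index.

The set $\Gamma$ may contain atoms never returned before, and $v$ need not be a residual. A *full call* returns $\Phi y$ and all of $\Phi^Tv$, for arbitrary $y$ and $v$.

An *$S$-bit algorithm* keeps a state of $S$ bits between calls. Its next call and its output are arbitrary measurable functions of the state, the time, the signal and a random seed. Its next state may also depend on the answer. Computation and temporary storage are free.

Finite-precision versions of MP, OMP, the directional pursuits, their stagewise variants and iterative hard thresholding all fit this model, provided that their supports have size at most $n^2$.

*Theorem 1:* For every integer $K\ge1$ there are constants $c,C>0$ such that the following holds for $n\log n\le S\le cn^2$. There are a unit vector $x$ and a random dictionary $\Phi$, with $M\le Cn$ and $M<N\le n^C$, such that:

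a) With probability $1-o(1)$, all atoms have norms in $[1-n^{-10},1]$, OMP reaches zero residual within $n$ iterations, and the selected atoms have condition number at most $n^C$.

b) Let an $S$-bit algorithm make at most $cn^3/S$ calls and output $y$ with at most $Kn$ non-zero entries. Then, with probability $1-o(1)$,
$$\|x-\Phi y\|^2\ge 1-1/n .$$

The next result allows full calls on a small dictionary, but concerns algorithms that follow OMP.

*Theorem 2:* There are constants $c,C>0$ such that, for $n\le S\le cn^2$, there is a random pair $(\Phi,x)$ with $M,N\le n$ and the following properties. With probability $1-o(1)$, the signal and the atoms have norms within $n^{-10}$ of one. An $S$-bit algorithm that makes at most $cn^3/S$ full calls has probability $o(1)$ of writing the successive OMP residuals to a write-only output, each with error at most $n^{-C}$.

*Theorem 3:* For every integer $1\le\beta\le n$, there is a randomised algorithm in exact real arithmetic that, with probability one, performs $n$ iterations of OMP using $O(n^2/\beta)$ calls and $O(M+n\beta)$ stored numbers.

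## IV. A Matrix That Resists Preprocessing

*Proposition 4:* There is an absolute constant $\delta>0$ such that, for $1\le k\le m/100$, there is a random symmetric $2m\times2m$ matrix $H$ with two properties.

a) $\|H\|$ and $\|H^{-1}\|$ are $m^{O(1)}$ with probability $1-O(m^{-4})$.

b) Let a randomised algorithm with unlimited storage receive independent Gaussian vectors $b_1,\dots,b_k$, make at most $m/2$ exact products with $H$, and output $u_1,\dots,u_k$. It *succeeds* if each $u_i$ is $\delta$-aligned with $H^{-2}b_i$. Outside a set of matrices $H$ of probability $O(m^{-4})$, its conditional success probability given $H$ is at most $e^{-km/100}$.

The exponent $km$ is what later pays for guessing a stored state. The matrix has two widely separated groups of eigenvalues. The small group can be seen only through vectors that almost annihilate the large group. We show that few such vectors can be found, and that so few are of no use.

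We use three standard facts [17], [18].

- **F1.** If $Z$ has $k$ independent columns and $G$ is Gaussian with $p\ge k$ rows, then $\operatorname{vol}(GZ)^2/\operatorname{vol}(Z)^2$ is a product of independent $\chi^2$ variables with $p,\dots,p-k+1$ degrees of freedom. Also, $\mathbb E(\chi^2_\nu/\nu)^s\le e^{O(s^2/\nu)}$ for $1\le|s|\le\nu/4$.
- **F2.** Partition $W\sim\mathcal W(p,\nu)$, $\nu\ge p$, so that $W_{22}$ is $q\times q$. The Schur complement of $W_{22}$ has law $\mathcal W(p-q,\nu-q)$ and is independent of $(W_{21},W_{22})$. Given $W_{22}$, the columns of $W_{22}^{-1}W_{21}$ are independent $N(0,W_{22}^{-1})$.
- **F3.** A Gaussian $p\times p$ matrix has smallest singular value below $z/\sqrt p$ with probability $O(z)$, and squared norm above $5p$ with probability $e^{-\Omega(p)}$.

### A. Construction

Let $\tau=m^{-a}$ for a sufficiently large absolute constant $a$. In this section, "poly" denotes $m^{O(1)}$ with an exponent independent of $a$. Put
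$$\ell=\Big\lfloor\sqrt{km/(32\log m)}\Big\rfloor,\qquad \sigma=\tau^{11},\quad\varepsilon=\tau^{20},\quad\eta=\tau^{21}.$$

Choose the following independently: a Gaussian $(m+2\ell)\times m$ matrix $X$, a Haar orthogonal $2m\times 2m$ matrix $R$, a matrix $C$ with $C^{-1}\sim\mathcal W(2m,2m)$, and a pair $G=(G_1,G_2)$ of Gaussian $2m\times2m$ matrices. Let
$$A=R(XX^T\oplus0)R^T .$$
Its range $E$ and kernel $F$ both have dimension $m$. Write $C_F=P_FCP_F$ and define
$$H=A+\varepsilon C+\eta(G_2+G_2^T),$$
$$H'=A+\varepsilon C_F+\mathcal L(G),\qquad \mathcal L(G)=\sigma(G_1A+AG_1^T)+\eta(G_2+G_2^T).$$
By F2, given $A$, the restriction of $C_F$ to $F$ is $W^{-1}$ with $W\sim\mathcal W(m,m)$.

Let $\mathcal T$ be the event that $\|W\|\le5m$ and that $A,A^\dagger,C,C^{-1},G_1,G_2$ have norms at most $m^{12}$. By F3 it has probability $1-O(m^{-4})$. On $\mathcal T$, the Schur complement of the $E$ block of either $H$ or $H'$ is $\varepsilon W^{-1}+O((\eta+\sigma^2)\,\mathrm{poly})$. Block inversion shows that
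$$\varepsilon H^{-1}\ \text{ and }\ \varepsilon H'^{-1}\quad\text{both equal}\quad WP_F+O(\tau\,\mathrm{poly}).\tag{1}$$
This proves part a).

*Lemma 5:* The total variation distance between the laws of $H$ and $H'$ is $O(m^{-4})$.

*Proof:* Shifting a Gaussian matrix by $Y$ changes its law by at most $\|Y\|_F$. With $Y=(I-P_E/2)CA^\dagger$ we have $C-C_F=YA+AY^T$. Shifting $G_1$ by $(\varepsilon/\sigma)Y$ therefore replaces $C_F$ by $C$ in $H'$. A shift of $G_2$ by $\sigma^2G_1AG_1^T/(2\eta)$ then gives
$$A'+\varepsilon C+\eta(G_2+G_2^T),\qquad A'=(I+\sigma G_1)A(I+\sigma G_1)^T.$$
Both shifts are $O(\tau\,\mathrm{poly})$, except with probability $O(m^{-4})$.

The laws of $A$ and $A'$ are orthogonally invariant, so it remains to compare their spectra. We may write $A=QW_0Q^T$, with $Q$ a Haar isometry independent of $W_0\sim\mathcal W(m,m+2\ell)$. The non-zero spectrum of $A'$ is that of $\Sigma^{1/2}W_0\Sigma^{1/2}$, where
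$$\Sigma=Q^T(I+\sigma G_1)^T(I+\sigma G_1)Q=I+O(\sigma\,\mathrm{poly}).$$
Changing the covariance of the Gaussian columns of $W_0$ from $I$ to $\Sigma$ costs $O(\sigma\,\mathrm{poly})$ in total variation. ■

We may assume that the algorithm makes exactly $t=\lfloor m/2\rfloor$ orthonormal queries. Let $V_i$ be the span of the first $i$ of them. Let $\mathcal N$ be the event that $V_t$ contains an $\ell$-dimensional subspace on which the queried matrix has norm at most $\tau$.

### B. Few Almost Null Vectors Can Be Found

*Lemma 6:* When the algorithm is run on $H$, $\Pr(\mathcal T\cap\mathcal N)\le2m^{-\ell^2}$.

*Proof:* Fix the inputs, the seed, $C$ and $G_2$, so that the algorithm queries $A$. Let $F_0=R(\ker XX^T\oplus0)$. Given $A$, this is a uniformly distributed $2\ell$-dimensional subspace of $F$.

On $\mathcal T\cap\mathcal N$, let $U$ be an orthonormal basis of the subspace in $\mathcal N$, chosen as a function of $A$. Then $\|P_EU\|\le\tau\,\mathrm{poly}$, and so $\operatorname{vol}(P_FU)^2\ge2^{-\ell}$.

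Given $A$, the ratio $\theta=\operatorname{vol}(P_{F_0}U)^2/\operatorname{vol}(P_FU)^2$ is distributed as $\operatorname{vol}(Z_1)^2/\operatorname{vol}(Z)^2$. Here $Z$ is Gaussian of size $m\times\ell$ and $Z_1$ consists of its first $2\ell$ rows. F1 and the Cauchy–Schwarz inequality give $\mathbb E\theta^{-\ell/8}\le m^{O(\ell^2)}$. Hence $\theta\ge\tau^\ell$, except with probability $m^{-\ell^2}$.

Let $V'=P_{E+F_0}V_t$, and let $J$ be the determinant of the compression of $P_E$ to $V'$. The eigenvalues of this compression lie in $[0,1]$. By interlacing, when $\theta\ge\tau^\ell$,
$$J\le\frac{\operatorname{vol}(P_EU)^2}{\operatorname{vol}(P_{E+F_0}U)^2}\le\frac{(\tau\,\mathrm{poly})^{2\ell}}{2^{-\ell}\tau^\ell}\le\tau^{\ell/2}.\tag{2}$$

Now condition on $R$ instead of $A$. The algorithm queries $XX^T$ on $V'$. Extra queries can only decrease $J$, so we may assume $\dim V'=t$. Let $X_1$ consist of the rows of $X$ along $V'$, and let $\tilde X$ be the remaining rows restricted to $\ker X_1$. The identity for complementary minors gives
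$$J=\det(X_1X_1^T)\det(\tilde X^T\tilde X)/\det(X^TX).\tag{3}$$

The law of the numerator is not affected by adaptivity [8]. Indeed, after a query $e_1$, rotate the columns so that the first row is a multiple of $e_1^T$. The answer then depends only on the first column and has leading entry $\chi^2_m$. Further queries reduce to queries on the remaining block, which is an independent Gaussian matrix.

By induction and F1, the numerator of (3) is a product of independent $\chi^2$ variables with degrees $m-t+1,\dots,m$ and $2\ell+1,\dots,m+2\ell-t$. The denominator is such a product with degrees $2\ell+1,\dots,m+2\ell$. The mean of the denominator divided by that of the numerator is
$$\prod_{i<t}\Big(1+\frac{2\ell}{m-i}\Big)\le e^{2\ell}.$$
F1 and Cauchy–Schwarz give $\mathbb EJ^{-\ell/8}\le m^{O(\ell^2)}$. For large $a$, (2) therefore has probability at most $m^{-\ell^2}$. ■

### C. The Other Products Can Be Simulated

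*Lemma 7:* There is a randomised simulator that knows $A$, makes at most $4\ell$ products with $W^{-1}$ and has the following property. For any event determined by $A$, $W$, the inputs and the output, the probability that it occurs together with $\mathcal T\setminus\mathcal N$ in a run on $H'$ is at most twice its probability in the simulation.

*Proof:* Fix $A$, the inputs and the seed, and put $\|v\|_*^2=\|Av\|^2+\tau^{20}\|v\|^2$. Maintain a subspace $Z$, initially zero. Before query $i$ is answered, keep adding to $Z$ any $v\in V_i$ with $\operatorname{dist}(v,Z)>\tau^{-4}\|v\|_*$. Let $\Pi_i$ project onto the orthogonal complement of the resulting $Z$. Then
$$\|\Pi_iv\|\le\tau^{-4}\|v\|_*\qquad(v\in V_i).\tag{4}$$

*Size of $Z$.* Scale each added vector to have distance one from its predecessors. If there are $z$ of them, their Euclidean volume is one and their volume in $\|\cdot\|_*$ is at most $\tau^{4z}$. The singular values of $\|\cdot\|_*$ on $Z$ are all at least $\tau^{10}$. On $\mathcal T\setminus\mathcal N$, fewer than $\ell$ of them are at most $\tau^2$, because $\|v\|_*\le\tau^2\|v\|$ implies $\|H'v\|\le\tau\|v\|$. Thus $\tau^{8\ell+2z}\le\tau^{4z}$, that is, $z\le4\ell$.

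*The simulator.* It queries $C_F$ on $Z$ and stops if $\dim Z$ would exceed $4\ell$. It therefore knows $D_i=C_F-\Pi_iC_F\Pi_i$. It draws answer $i$ from the conditional law, given the earlier answers, that would apply if the matrix were $A+\varepsilon D_i+\mathcal L(G)$.

For a fixed symmetric $D$, the first $i$ answers under $A+\varepsilon D+\mathcal L(G)$ have density
$$p_i(D)=c(V_i)\,e^{-\rho_i(D)^2/2}.$$
Here $\rho_i(D)$ is the least $\|G\|_F$ consistent with those answers. The density refers to the components not already fixed by symmetry, and it is non-degenerate because $\eta>0$. Given $W$, the real transcript has density $\prod_i p_i(C_F)/p_{i-1}(C_F)$. The simulated one has density $\prod_ip_i(D_i)/p_{i-1}(D_i)$.

*Comparison.* By (4) there are matrices $M_1,M_2$ of norm at most $\tau^{-4}$ such that $\Lambda=M_1A+\tau^{10}M_2$ agrees with $\Pi_i$ on $V_i$. Put $\Delta=\Pi_iC_F\Pi_i$ and $Y=\Delta-\Lambda^T\Delta/2$. For $v\in V_i$,
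$$(Y\Lambda+\Lambda^TY^T)v=(\Delta\Lambda+\Lambda^T\Delta-\Lambda^T\Delta\Lambda)v=\Delta v .$$
So $\tilde G=(\varepsilon/\sigma)(YM_1,YM_2)$ satisfies $\mathcal L(\tilde G)=\varepsilon(C_F-D_i)$ on $V_i$. On $\mathcal T$ its norm is at most $\tau^{9-8}\,\mathrm{poly}$.

Replacing $C_F$ by $D_i$ thus changes $\rho_i$ and $\rho_{i-1}$ by at most $\tau\,\mathrm{poly}$. Also $\rho_i(C_F)\le\mathrm{poly}$ on $\mathcal T$. On every transcript arising from $\mathcal T\setminus\mathcal N$, the two densities therefore differ by a factor $e^{O(\tau\,\mathrm{poly})}\le2$. ■

### D. Few Products with the Inverse Do Not Help

*Lemma 8:* Let $W\sim\mathcal W(m,m)$ and let $B$ be an independent Gaussian $m\times k$ matrix. An algorithm receives $B$, makes $4\ell$ products with $W^{-1}$ and outputs a subspace $U$ of dimension at most $k$. If $\delta$ is a sufficiently small absolute constant, then
$$\Pr\big(\|P_{U^\perp}W^2B\|_F\le200\,\delta m^2\sqrt{km}\big)\le5e^{-km/2}.$$

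*Proof:* Consider first one query $e_1$ to the inverse of a $\mathcal W(p,\nu)$ matrix. With $g=W_{22}^{-1}W_{21}$ and $s$ the Schur complement,
$$W=se_1e_1^T+LW_{22}L^T,\qquad L=\begin{pmatrix}g^T\\I\end{pmatrix},\qquad W^{-1}e_1=s^{-1}\begin{pmatrix}1\\-g\end{pmatrix}.$$
By F2, the joint density of $(W_{22},g)$ is proportional to
$$\det(W_{22})^{(\nu-p+1)/2}\exp\big(-\operatorname{tr}W_{22}(I+gg^T)/2\big).$$
Since $L^TL=I+gg^T$, given the answer, $LW_{22}L^T$ has law $\mathcal W(p-1,\nu+1)$ on the orthogonal complement of the answer.

The marginal density of $g$ is proportional to $(1+\|g\|^2)^{-(\nu+1)/2}$. Relative to a uniform line, the line of the answer therefore has density proportional to $|\cos\vartheta|^{\nu+1-p}$, where $\vartheta$ is its angle with $e_1$. For a uniform line $\mathbb E|\cos\vartheta|\ge1/p$, so this density is at most $p^{\nu+1-p}$.

Now iterate. After $i$ independent queries with span $V$ and answer span $Y$, we have $W=W_V+\tilde W$. Here $W_V$ is known and has range $V$, while $\tilde W\sim\mathcal W(m-i,m+i)$ on $Y^\perp$. As $\mathbb R^m=V\oplus Y^\perp$, the next query may be taken in $Y^\perp$, and its answer is equivalent to that of $\tilde W^{-1}$. The new direction of $Y$ has density at most $m^{2i+1}$. Given $B$, the final $Y$ thus has density at most $m^{16\ell^2}\le e^{km/2}$ relative to a uniform subspace.

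By F1 and Markov's inequality there is an absolute $c_1>0$ with the following property. Multiplying $k$ columns by a Gaussian matrix with at least $m/2+k$ rows multiplies their squared volume by at least $(c_1m)^k$, except with probability $e^{-km}$. In particular,
$$\operatorname{vol}(P_{Y^\perp}B)^2\ge(c_1m)^k$$
except with probability $e^{-km/2}$.

Condition on the transcript and write $\tilde W=\Xi\Xi^T$, with $\Xi$ Gaussian on $Y^\perp$. Let $\mathcal S=V+Y+U+\operatorname{range}B$, which has dimension at most $m/8$, and let $\Xi_1=P_{\mathcal S^\perp}\Xi$. We reveal $\Xi$ in three steps.

1) Reveal $P_{\mathcal S}\Xi$. This determines $B_1=\Xi^TB$, and
$$P_{\mathcal S^\perp}W^2B=\Xi_1B'+\Xi_1\Xi_1^T\Xi_1B_1$$
for a known matrix $B'$ with $k$ columns.

2) Reveal $\Xi_1$ on the column span of $B_1$ and $B'$, and call the remaining Gaussian block $\Xi_2$. This determines $B_2=\Xi_1B_1$. The expression becomes a known matrix plus $\Xi_2\Xi_2^TB_2$.

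3) Reveal $B_3=\Xi_2^TB_2$. The component orthogonal to the range of $B_2$ is a known matrix plus $\Xi_3B_3$, where $\Xi_3$ is an independent Gaussian matrix with $m'\ge m/2$ rows.

Each step is a Gaussian multiplication as above. So $\operatorname{vol}(B_3)^2\ge(c_1m)^{4k}$, except with a further probability $3e^{-km}$. The density of $\Xi_3B_3$ is then at most $(c_1m)^{-2km'}$. A ball of radius $200\delta m^2\sqrt{km}$ in dimension $km'$ has volume $(O(\delta)m^2)^{km'}$. The product is at most $e^{-km}$ for small $\delta$. ■

*Proof of Proposition 4 b):* The input matrix $(b_1,\dots,b_k)$ has Frobenius norm at most $4\sqrt{km}$, except with probability $e^{-km}$. By (1), success on $H'$ together with $\mathcal T$ then implies the event of Lemma 8, with $B=P_F(b_1,\dots,b_k)$ and $U=P_F\operatorname{span}(u_i)$. Lemmas 7 and 8 bound the probability of success together with $\mathcal T\setminus\mathcal N$ by $e^{-km/3}$. Lemma 6 bounds the probability of $\mathcal T\cap\mathcal N$ on $H$ by $e^{-km/40}$.

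Let $f_1$ be the conditional probability of $\mathcal N$ given the queried matrix, and $f_2$ that of success without $\mathcal N$. By Markov's inequality, $f_1(H)$ and $f_2(H')$ are each at most $e^{-km/80}$, except with probability $O(m^{-4})$. Lemma 5 transfers the second statement to $H$. Adding the two bounds completes the proof. ■

## V. The Hard Dictionary

OMP will select a chain of planted atoms. Each carries a vector $b$, and the next one stands out only in the direction of $H^{-2}b$.

### A. Construction

Put
$$m=\lfloor(n-3)/6\rfloor,\quad\gamma=\delta^2/8,\quad N_0=\lceil n^{5/\gamma^2}\rceil,\quad h=\sqrt{2\log N_0},$$
$$k=\lceil200(S+2m\log N_0)/m\rceil .$$
Then $k=O(S/n)$, and $k\le m/100$ if $c$ is small. Take $H$ from Proposition 4. Let $\lambda=n^{-a'}$ for a large constant $a'$, and let $\zeta=\lambda^2$. From now on, "poly" denotes $n^{O(1)}$ with an exponent independent of $a'$.

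We use four orthogonal spaces. They are a *data* space $\mathbb R^{2m}$, an *auxiliary* space $\mathbb R^{2m}$, a *tag* space $\mathbb R^{2Kn}$, and a *control* space with orthonormal basis $p_0,\dots,p_m,q_1,\dots,q_m$. Pairs in (5) and in items 1 and 2 below refer to the first two spaces. With $\alpha_j=3m-2j$, the unnormalised atoms are:

1) the *hard atoms* $(\lambda^{-1}He_i,e_i)$, for $i\le2m$;
2) the *auxiliary atoms* $(0,e_i)$, for $i\le2m$;
3) for each *stage* $j\le m$, *candidates* $\alpha_j(p_j+mq_j+\zeta b+\zeta^2t)$, whose *payload* $(b,t)$ consists of a data vector and a tag;
4) the *erasers* $(\alpha_j-3)p_j$, for $j\le m$;
5) the *closing atom* $p_0+\sum_jq_j$.

Stage 1 has a single, planted candidate with Gaussian payload $(b_1,t_1)$. Each later stage $j$ has $N_0$ candidates with independent Gaussian payloads, which we call *ordinary*. At a uniformly random position $\pi_j$, the ordinary payload is overwritten by a *planted* payload $(b_j,t_j)$. The tag $t_j$ is an independent Gaussian vector. The vector $b_j$ is Gaussian conditioned on
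$$0\le\langle b_j,w_{j-1}\rangle-(1+\gamma)h\le1,\qquad w_{j-1}=-\frac{H^{-2}b_{j-1}}{\|H^{-2}b_{j-1}\|}.$$
Its conditional density relative to the Gaussian law is at most $N_0^2$. The unnormalised signal is
$$x'=(H\mathbf 1,\lambda\mathbf 1)+\sum_{j=0}^mp_j-\frac{\zeta^2}{m}\,s,\qquad s=\sum_{j=1}^mt_j.\tag{5}$$

With probability $1-o(1)$, Proposition 4 a) holds, all payloads have norm at most $n$, and $\|b_j\|\ge1$ for all $j$. With the same probability, every ordinary payload of every stage $j$ satisfies $\langle b,w_{j-1}\rangle\le(1+\gamma)h-1$. We assume these events in subsection B.

To normalise, add two orthonormal coordinates $o_1,o_2$. Let $\nu=n^{-10}$. Choose $\varrho=n^{-O(1)}$ so that, on the above events, $\varrho$ times the norm of $x'$ or of any unnormalised atom is at most $\nu$. Put
$$x''=o_1+\varrho x',\qquad\Delta_0=\varrho\zeta^2/(mN^2),\qquad\varrho'=\Delta_0/n .$$
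The dictionary $\Phi$ consists of $o_1$, the vectors $(1-\nu)o_1+\varrho\phi$ for all unnormalised atoms $\phi$, and
$$\psi=(1-\nu)(x''+\varrho'o_2).$$
The signal is $x=o_2$. All atoms have norms in $[1-\nu,1]$.

Suppose that some atoms other than $\psi$ leave the least squares residual $r''$ for $x''$. Together with $\psi$, they leave for $x$ the squared error
$$\min_z\big\{(1-z\varrho')^2+z^2\|r''\|^2\big\}=\frac{\|r''\|^2}{\varrho'^2+\|r''\|^2}.\tag{6}$$
The component of that residual orthogonal to $o_2$ is a non-zero multiple of $r''$.

### B. Orthogonal Matching Pursuit Succeeds

*Proof of Theorem 1 a):* OMP first selects $\psi$, the only atom correlated with $x$. By the last observation it continues as it would on $x''$, and so selects $o_1$. It then behaves as it would on $x'$ with the unnormalised atoms. There are three phases.

*First phase.* While a hard atom is unselected, the data and auxiliary part of the residual is $(Hz,\lambda z)$, where some entry of $z$ equals one. The correlations with the hard atoms form the vector $\lambda^{-1}(H^2+\lambda^2I)z$. Its largest entry has magnitude at least $\lambda^{-1}/\mathrm{poly}$, while all other correlations are at most poly. So all hard atoms are selected.

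*Second phase.* Project out the hard atoms. The control parts of one candidate per stage, the erasers and the closing atom form a basis of the control space with polynomial condition number. The remaining components are $O(\zeta\,\mathrm{poly})$ and orthogonal to that space. Hence the coefficients differ by $O(\zeta^2\,\mathrm{poly})$, and the correlations by $O(\zeta\,\mathrm{poly})$, from those of the control parts alone.

For the control parts, the correlations are as follows.

- A candidate of an untouched stage $j$ has correlation $\alpha_j$. It has correlation zero once its stage has been used.
- An unselected eraser $j$ has correlation $\alpha_j-3-O(1/m)$.
- The closing atom has correlation in $[1/2,1]$.

The order of selection is therefore stage 1, stage 2, eraser 1, stage 3, eraser 2, and so on, ending with eraser $m$ and the closing atom.

When stage $j+1$ is chosen, the erasers have reduced the coefficients of stages $1,\dots,j-1$ to $O(\zeta^2\,\mathrm{poly})$. Suppose inductively that the planted candidate of stage $j$ was selected. Its coefficient is $1/(\alpha_j(1+m^2))+O(\zeta^2\,\mathrm{poly})$. Projecting $(b,0)$ away from the hard atoms leaves the data part $\lambda^2(H^2+\lambda^2I)^{-1}b$. The data part of the residual is thus
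$$r_{\rm data}=\frac{\zeta^2\|H^{-2}b_j\|}{1+m^2}\,w_j+O(\zeta^3\,\mathrm{poly}),\tag{7}$$
and its tag part is $O(\zeta^2\,\mathrm{poly})$. A candidate of stage $j+1$ has correlation
$$\alpha_{j+1}\Big(1+\frac{\zeta^3\|H^{-2}b_j\|}{1+m^2}\langle b,w_j\rangle+O(\zeta^4\,\mathrm{poly})\Big).$$
The planted candidate wins, because its value of $\langle b,w_j\rangle$ exceeds all others by at least one.

*Third phase.* We have
$$\sum_{j=0}^mp_j=\Big(p_0+\sum_{j=1}^mq_j\Big)-\frac1m\sum_{j=1}^m(p_j+mq_j)+\Big(1+\frac1m\Big)\sum_{j=1}^mp_j .$$
The coefficients of the planted candidates in this identity also reproduce the tag part of (5). The hard and auxiliary atoms span the data and auxiliary spaces. So $x'$, and hence the residual $r$, lies in the span of the selected and the auxiliary atoms.

Membership of this span gives $\|r_{\rm tag}\|\le\zeta^2\,\mathrm{poly}\,\|r_{\rm control}\|$. Orthogonality to the selected atoms gives
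$$r_{\rm data}=-\lambda H^{-1}r_{\rm aux},\qquad\|r_{\rm control}\|\le\mathrm{poly}\,(\zeta\|r_{\rm data}\|+\zeta^2\|r_{\rm tag}\|).$$
Hence $\|r\|\le2\|r_{\rm aux}\|$. An unselected candidate differs from a selected one by $O(\zeta\,\mathrm{poly})$, so its correlation is smaller than the largest auxiliary correlation. OMP selects auxiliary atoms until $r=0$.

At most $6m+3\le n$ atoms are used. They are among the columns of a block triangular matrix, with row blocks $o_2$, control, data with auxiliary, and $o_1$. Its diagonal blocks have inverses of norm $n^{O(1)}$, which gives the bound on the condition number. ■

The planted choices hold with margins $n^{-O(1)}$. They can therefore be reproduced from copies of the atoms rounded to $O(\log n)$ bits. On these instances, $O(n)$ calls and $O(n^2\log n)$ bits suffice for error at most $1/n$.

### C. Algorithms with Little Storage Fail

*Proof of Theorem 1 b):* Put $D=\lfloor m/(6k)\rfloor$ and $m_0=\lfloor m/2\rfloor$. For small $c$, the run fits into $m_0$ epochs of $D$ calls each. Define an *ideal run*, in which epoch $j$ is answered without overwriting the ordinary payloads in the stages after $j$. The atom $\psi$ is unchanged. We show that the ideal and real runs agree with probability $1-o(1)$.

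*Step 1: no alignment.* Fix $j\le i<m$. We bound the probability that, in epoch $j$ of the ideal run, the data part of some query $v$ is $\delta$-aligned with $w_i$.

Let $\omega$ consist of the state at the start of the epoch, the vectors $b_1,\dots,b_{i-1}$, all tags, ordinary payloads and positions, and the seed. The state does not depend on $b_i$. Given $H$ and $\omega$, the vector $b_i$ thus has density at most $N_0^2$ relative to the Gaussian law. Given $H$, the law of $\omega$ has density at most $2^SN_0^{2m}$ relative to a fixed law $\mu$, under which the state is uniform and all components are independent, with Gaussian payloads.

From $\omega$ and $b_i$, the epoch can be simulated with $2D+1$ products with $H$. Let $f(H,\omega)$ be the probability that a uniformly chosen call of the epoch is aligned when $b_i$ is Gaussian. Consider the algorithm that draws $\omega$ from $\mu$ and runs this simulation on each of $k$ Gaussian inputs, returning the data part of a random query each time. It makes at most $m/2$ products and succeeds with probability $\mathbb E_\mu f^k$.

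By Proposition 4 and Jensen's inequality, outside a set of $H$ of probability $O(m^{-4})$,
$$\mathbb E[f\mid H]\le\big(2^SN_0^{2m}e^{-km/100}\big)^{1/k}\le e^{-m/200}.$$
The probability of an aligned call is therefore at most $O(m^{-4})+DN_0^2e^{-m/200}$. Summing over $i$ and $j$ gives $o(1)$.

*Step 2: ordinary atoms fill the list.* With probability $1-o(1)$, for every stage after the first and every unit vector $u$, more than $2n^2+1$ ordinary payloads have inner product at least $(1-\gamma)h$ with $u$.

To see this, take a $1/n$-net of the unit sphere with $e^{O(n\log n)}$ points. For each net point, the expected number of payloads with inner product at least $(1-\gamma)h+1$ is at least $N_0^\gamma\ge n^5$. A Chernoff bound and a union bound finish the argument, since the payloads have norm at most $n$.

*Step 3: later planted atoms stay hidden.* Consider a call $(\Gamma,y_\Gamma,v)$ in epoch $j$ of the ideal run, and a stage $i>j$. The run so far is independent of $\pi_i$. This position therefore belongs to $\Gamma$ or to the returned list with probability at most $2n^2/N_0$.

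If the data and tag parts of $v$ vanish, overwriting does not change any correlation. Otherwise, the correlations in stage $i$ have the form $\xi+\xi'\langle(b,t),u\rangle$, where $\xi'>0$ and $u$ is the unit vector along $(\zeta v_{\rm data},\zeta^2v_{\rm tag})$.

Condition on $H$, $b_1,\dots,b_{i-1}$, $t_1,\dots,t_j$, $s$, the ordinary payloads, the positions and the seed. These determine $v$. The tag $t_i$ is then Gaussian with covariance at most $I$ and mean $(t_{j+1}+\dots+t_m)/(m-j)$. Since $j\le m/2$, all these means have norm $O(1)$ with probability $1-o(1)$. The component of $b_i$ orthogonal to $w_{i-1}$ is an independent Gaussian vector.

By step 1, the data part of $u$ has inner product at most $\sqrt{1-\delta^2}\le1-4\gamma$ in magnitude with $w_{i-1}$. Hence
$$|\langle(b_i,t_i),u\rangle|\le(1-3\gamma)h+O(1)+|g|,$$
where $g$ is a centred normal variable of variance at most one. This is below $(1-\gamma)h$, except with probability $2N_0^{-\gamma^2}\le2n^{-5}$.

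Apply step 2 to $u$ if $\xi\ge0$, and to $-u$ otherwise. More than $n^2$ ordinary atoms outside $\Gamma$ then have larger correlation magnitude than the planted atom. So the real dictionary gives the same answer. A union bound over at most $n^2$ calls and $m$ stages shows that the two runs agree.

*Step 4: the output.* The ideal output is independent of $\pi_i$ for $i>m_0$. With probability $1-o(1)$, it uses none of these planted atoms.

Given the ordinary tags and $t_1,\dots,t_{m_0}$, the sum $s$ contains an independent isotropic Gaussian term of variance at least one. The span of any $Kn$ of the given tags has codimension at least $Kn$. The probability that $s$ lies within $N^{-2}$ of it is at most $N^{-2Kn}$, and there are at most $(2N)^{Kn}$ such spans.

With probability $1-o(1)$, the output atoms other than $\psi$ therefore leave $\|r''\|\ge\Delta_0$. By (6), the squared error is at least $n^2/(1+n^2)\ge1-1/n$. ■

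### D. Following the Residuals

*Proof of Theorem 2:* Take $k=\lceil200(S+4\log n)/m\rceil$. Remove the tag space, the ordinary candidates, $\psi$ and $o_2$. Let $b_1,\dots,b_m$ be independent Gaussian vectors, and use the signal $x''$. Then $M=N=6m+2$, and the order of selection is as in subsection B. By (7), for a large $C$, approximations to within $n^{-C}$ of the residuals yield vectors $\delta$-aligned with $H^{-2}b_1,\dots,H^{-2}b_{m-1}$, in this order.

Split the run into windows of $\lfloor m/8\rfloor$ full calls. If $c$ is small, some window of a correct run outputs $k$ consecutive vectors of this list.

Consider the algorithm that guesses the window, its initial state and the first index $j$. It uses its inputs as $b_j,\dots,b_{j+k-1}$, draws the other $b_i$, and simulates the window with at most $m/2$ products with $H$. Its guess is correct with probability at least $2^{-S}n^{-4}$. By Proposition 4, a correct run has probability at most $o(1)+2^Sn^4e^{-km/100}=o(1)$. ■

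## VI. Computational Complexity of Exact OMP

*Proof of Theorem 3:* Let $G$ be the Gram matrix of the atoms selected so far. It is positive definite, and a product with it costs two calls. Pad it with an identity block so that its size is $p\beta$, with $p=O(n/\beta)$.

Replace $G$ by $DGD$, where $D$ is diagonal with independent positive entries drawn from a continuous density. The eigenvalues are then almost surely distinct. Indeed, the discriminant is a polynomial in $D$. It is non-zero for $D=\operatorname{diag}(1,z,z^2,\dots)$ and small $z$, since the eigenvalues then have different orders in $z$.

For a Gaussian $p\beta\times\beta$ matrix $V$, the Krylov matrix
$$\mathcal K=[V,GV,\dots,G^{p-1}V]$$
is almost surely invertible. To see that its determinant is not identically zero, let the columns of $V$ be sums over disjoint groups of $p$ eigenvectors, which gives Vandermonde blocks. As in [16],
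$$G^{-1}=\mathcal K(\mathcal K^TG\mathcal K)^{-1}\mathcal K^T.$$

The middle matrix is block Hankel, with blocks $V^TG^iV$ for $1\le i\le2p-1$. These are computed with $O(n)$ calls and occupy $O(n\beta)$ numbers. Applying $\mathcal K^T$, or applying $\mathcal K$ by Horner's rule, takes $O(p)$ calls. The Hankel system is solved by conjugate gradients with $O(n)$ further numbers and no calls. One solve with $G$ thus costs $O(n/\beta)$ calls.

Rebuild this representation every $\beta$ iterations. In between, handle the new atoms by block elimination. For $x$ and for each new atom, store its correlations with the old atoms and the result of applying $G^{-1}$ to them. Store also the Schur complement, which has size at most $\beta$. This takes one solve per iteration and $O(n\beta)$ numbers. The total is $(n/\beta)\,O(n)+n\,O(n/\beta)$ calls. ■

Table I collects the results for $M=O(n)$.

**TABLE I. Resources for $n$ atoms**

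| Method | Calls | Storage |
|---|---|---|
| Cholesky OMP | $O(n)$ | $O(n^2)$ numbers |
| OMP, each projection by conjugate gradients | $O(n^2)$ | $O(n)$ numbers |
| OMP as in Theorem 3 | $O(n^2/\beta)$ | $O(n\beta)$ numbers |
| Worst-case lower bound (Theorems 1 and 2) | $\Omega(n^3/S)$ | $S$ bits |

## VII. Discussion and Conclusion

The need to keep all earlier directions, observed in [4] for the conjugate gradient update, reflects a limit on every method in the model of section III. For the worst-case accuracy of OMP with $O(n)$ calls, the storage of a Cholesky factor is necessary up to a logarithmic factor. With $O(n)$ words of logarithmic length, the required number of calls is, up to a logarithmic factor, that of solving each projection from the beginning in exact arithmetic.

The hard dictionaries are very coherent and depend on $S$. The results therefore do not conflict with the experiments in [4] or with guarantees under restricted isometry conditions.

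Two gaps remain. Theorem 1 uses polynomially many atoms and reveals only the $n^2$ largest correlations. Theorem 2 removes both restrictions, but only for algorithms that report the OMP residuals. We do not know whether the approximation bound holds with full calls and $N=O(n)$.

Secondly, the lower bounds count bits, whereas Theorem 3 counts exact real numbers, and we make no claim about its numerical stability. For intermediate amounts of storage, the true cost in finite precision may exceed $n^3/S$.

## References

[1] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[2] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[3] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition," in *Proc. Asilomar Conf.*, 1993.

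[4] T. Blumensath and M. E. Davies, "Gradient pursuits," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[5] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] L. Rebollo-Neira, M. Rozložník, and P. Sasmal, "Analysis of the self projected matching pursuit algorithm," arXiv:1609.00053.

[7] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[8] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[10] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022.

[11] X. Chen and B. Peng, "Memory-query tradeoffs for randomized convex optimization," in *Proc. FOCS*, 2023.

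[12] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory," arXiv:2607.24827, 2026.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," in *Proc. FOCS*, 2024.

[15] A. Borodin and S. Cook, "A time-space tradeoff for sorting on a general sequential model of computation," *SIAM J. Comput.*, vol. 11, 1982.

[16] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, "Faster inversion and other black box matrix computations using efficient block projections," in *Proc. ISSAC*, 2007.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[18] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.
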